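# Every transport map is deeply lazy

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy map is an invertible map of $\mathbb R^d$ that is nonlinear only on a low-dimensional subspace. Compositions of lazy maps are used to approximate Bayesian posteriors, with layers added as the desired error decreases. We prove that a fixed number of rank-two layers gives an *exact* representation. For $d\ge4$, every diffeomorphism of $\mathbb R^d$ is a composition of $O(d^8)$ homeomorphisms that each act on two coordinates. The identity holds on the whole space and uses no auxiliary variables. This is an invertible form of the Kolmogorov–Arnold theorem, and it shows that every smooth positive density is the pushforward of a Gaussian by one fixed lazy architecture. Along the way we prove that every orientation-preserving diffeomorphism is a composition of $O(d^5)$ smooth triangular maps, which is false in the plane. The rank-two layers cannot in general be smooth. Smooth layers of rank one, however, achieve arbitrary accuracy at fixed depth.

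## 1 Introduction

Transport methods describe a posterior $\pi$ on $\mathbb R^d$ by an invertible map $T$ with $T_\sharp\rho=\pi$, where $\rho$ is the standard Gaussian [6, 18]. Given $T$, posterior expectations become Gaussian expectations. The obstacle is that $T$ is a function of $d$ variables. Brennan, Bigoni, Zahm, Spantini and Marzouk [3] proposed to assemble it from *lazy* maps, each nonlinear in only $r\ll d$ directions, and called the compositions *deeply lazy*. They characterized the targets that one lazy map reaches exactly, and treated general targets in the limit of infinitely many layers.

The general theory of such compositions concerns approximation. Rotations and coordinatewise maps approximate distributions as the depth increases [5, 16]. Flows driven by a single neuron approximate diffeomorphisms, with a number of switches that depends on the accuracy [7]. Three affine couplings approximate distributions in Wasserstein distance, but their coefficients are high-dimensional functions [13]. Exact factorizations into low-dimensional maps are known when the target has a sparse Markov structure [19]. For arbitrary diffeomorphisms, the closest result we know is due to Teshima et al. [21]. They factor a diffeomorphism, on a compact set, into maps that each change one coordinate. The number of factors depends on the diffeomorphism, and each factor depends on all $d$ variables.

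Two basic questions therefore remain. Which transports split exactly into low-dimensional ones? Must the number of pieces grow with the complexity of the transport?

We show that for $d\ge4$ all diffeomorphisms split, that rank two is enough, and that the number of pieces is bounded by a polynomial in $d$ alone. Even the coordinates on which the layers act can be fixed in advance.

The proof has two parts. First, we establish a superposition theorem in which composition of increasing functions replaces addition. It reduces a map that changes one coordinate to maps of two variables. Second, we bound the number of one-coordinate factors in a diffeomorphism. The idea is that motion along any family of curves can be concentrated in thin tubes, and that in dimension at least four all these tubes can be straightened at once.

It is natural to compare this with the Kolmogorov–Arnold theorem [2, 14], which writes a continuous function on a cube as $\sum_q g_q(\sum_p\varphi_{qp}(x_p))$. Applied to the components of $T$, that theorem gives a wider network whose layers are not invertible. A flow has exactly $d$ coordinates, all of them occupied, so it has nowhere to store an intermediate sum. Its layers also do not commute. To our knowledge, no such representation was known under these constraints.

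**Preliminaries.** Diffeomorphisms are $C^\infty$, products of maps denote composition, and constants in $O(\cdot)$ are absolute. A *lazy map of rank $r$* has the form
$$z\mapsto U\big(\tau(z_1,\dots,z_r),z_{r+1},\dots,z_d\big),$$
with $U$ orthogonal and $\tau$ a homeomorphism of $\mathbb R^r$. It is *smooth* if $\tau$ is a diffeomorphism. A deeply lazy map of depth $\ell$ is a product $\mathfrak T_\ell$ of $\ell$ lazy maps.

A *family* over $B\subset\mathbb R^n$ is a continuous function $F:B\times\mathbb R\to\mathbb R$ such that each $F_x=F(x,\cdot)$ is an increasing bijection. It is *regular* if $\partial_yF$ and $\partial_y^2F$ are jointly continuous and $\partial_yF>0$. Both classes are closed under composition and inversion in $y$, and under convex combination.

An *$i$-move* of $\mathbb R^d$ changes only $x_i$, by applying a family indexed by the other coordinates. It is regular if that family is, and smooth if it is a diffeomorphism. A move is triangular in a suitable ordering of the coordinates.

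Section 2 factors triangular maps, and §3 treats all diffeomorphisms. Section 4 gives examples that mark the limits of these results. Proofs are collected in Appendix A.

## 2 Lazy factorization of triangular maps

Our building blocks are the *elementary layers*
$$x_i\mapsto G(x_j,x_i),\qquad j\ne i,\tag{1}$$
where $G$ is a family over $\mathbb R$ and all other coordinates are unchanged. After absorbing permutations into the matrices $U$, a product of $N$ elementary layers is a deeply lazy map of rank two and depth $N+1$.

The first step reduces a family with $n$ parameters to families with one parameter.

**Proposition 1 (Superposition by composition).** *For each $n$ there are functions*
$$\xi_q(x)=\sum_{p=1}^n\varphi_{qp}(x_p),\qquad q=1,\dots,100n,$$
*with $\varphi_{qp}:[0,1]\to[0,1]$ continuous and strictly increasing, and indices $q_1,\dots,q_L$ with $L=O(n^2)$, that have the following property. For every regular family $F$ over $[0,1]^n$ there are families $G^1,\dots,G^L$ over $\mathbb R$ such that*
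$$F_x=G^1_{\xi_{q_1}(x)}\circ\cdots\circ G^L_{\xi_{q_L}(x)}\qquad\text{for all }x\in[0,1]^n.\tag{2}$$

See Appendix A.2 for the proof. As in Kolmogorov's argument, we repeatedly distribute the residual among the outer functions. Here each correction changes the points at which later factors are evaluated, and second derivatives grow. The residual decreases fast enough to keep the first derivatives under control.

Each factor in (2) can be evaluated in place: overwrite $x_1$ with $\xi_q(x)$, apply (1), and restore $x_1$. A gluing argument then removes the restriction to a cube.

**Theorem 2.** *For $d\ge2$, every regular move of $\mathbb R^d$ is a product of $O(d^3)$ elementary layers.*

Appendix A.3 contains the proof. The theorem already covers many posteriors. Let $\pi\propto\mathcal L\rho$, where $\mathcal L>0$ is $C^1$ and
$$\mathcal L(x)+|\nabla\mathcal L(x)|\le Ce^{a|x|^2}\qquad\text{for some }C<\infty,\ a<\tfrac12.\tag{3}$$
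By dominated convergence, the marginal $\pi_k$ of the first $k$ coordinates is positive and $C^1$. The inverse of the Knothe–Rosenblatt map has components
$$S_k(x_{1:k})=\mathsf N^{-1}\Big(\int_{-\infty}^{x_k}\frac{\pi_k(x_{1:k-1},y)}{\pi_{k-1}(x_{1:k-1})}\,dy\Big),$$
where $\mathsf N$ is the normal distribution function and $\pi_0=1$. Updating $x_d,\dots,x_1$ in that order writes it as $d$ regular moves. Thus *the Knothe–Rosenblatt map of every posterior satisfying (3) is a deeply lazy map of rank two and depth $O(d^4)$.*

## 3 Lazy factorization of diffeomorphisms

Optimal transport maps and flow maps of differential equations are usually not triangular. On a compact set one can factor them by cutting an isotopy into short steps, but the number of steps then depends on the map. The next theorem removes this dependence.

**Theorem 3 (Bounded triangular depth).** *For $d\ge4$, every orientation-preserving diffeomorphism of $\mathbb R^d$ is a product of $O(d^5)$ smooth moves.*

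We prove this in Appendix A.4. All the factors are smooth, so the theorem is also a depth bound for autoregressive flows with unrestricted components.

Writing a map as a commutator with a standard map is a classical device [1], used in [4] to bound conjugation-invariant norms on diffeomorphism groups. The number of moves is not conjugation invariant. The main work is to show that every orientation-preserving conjugate of a one-variable map is nevertheless a product of $O(d^4)$ moves.

Together, Theorems 2 and 3 give our main result.

**Theorem 4 (Invertible Kolmogorov–Arnold theorem).** *Let $d\ge4$. There is a sequence of $N=O(d^8)$ coordinate pairs, depending only on $d$, such that every orientation-preserving diffeomorphism of $\mathbb R^d$ is a product of elementary layers acting on these pairs. With $\ell=N+1$:*

1. *every diffeomorphism of $\mathbb R^d$ is a deeply lazy map of rank two and depth $\ell$;*
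2. *every smooth positive probability density on $\mathbb R^d$ equals $(\mathfrak T_\ell)_\sharp\rho$ for such a map.*

The sequence of pairs is fixed because both proofs use the coordinates in an order that does not depend on the map. For an orientation-reversing diffeomorphism, absorb a reflection into the outermost $U$. Part 2 follows from the theorem of Greene and Shiohama [8], by which any two smooth positive probability densities on $\mathbb R^d$ are related by a diffeomorphism.

The layers in Theorem 4 are only continuous. If an arbitrarily small error is allowed, they can be made smooth and of rank one.

**Proposition 5.** *For $d\ge4$ there is $\ell=O(d^8)$ such that every diffeomorphism of $\mathbb R^d$ is a locally uniform limit of products of $\ell$ smooth lazy maps of rank one.*

The proof is in Appendix A.5. The depth depends on neither the map, the compact set, nor the accuracy. This is an invertible counterpart of the fixed-size approximation theorem of Maiorov and Pinkus [15].

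## 4 Examples

### 4.1 Bayesian logistic regression

A logistic likelihood is smooth, positive and bounded, with bounded gradient, so it satisfies (3). If the design matrix has rank $d$, the likelihood is not a function of fewer than $d$ linear features. By [3, Proposition 1], no single smooth lazy map of rank less than $d$ represents the posterior. By Theorem 2, $O(d^4)$ layers of rank two represent it exactly, whatever the number of observations.

### 4.2 A target that requires nonsmooth layers

The loss of smoothness in Theorem 4 is unavoidable, even if we may choose any transport to the target.

**Proposition 6.** *For $d\ge2$ there is a smooth positive density, equal to $\rho$ outside a ball, that is not the pushforward of $\rho$ by any finite product of smooth lazy maps of rank less than $d$.*

The proof, in Appendix A.6, adapts Hilbert's count of Taylor coefficients [10].

### 4.3 A planar twist

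Theorem 3 and Proposition 5 both fail for $d=2$. Identify $\mathbb R^2$ with $\mathbb C$ and let $T(z)=e^{i|z|^2}z$. For a homeomorphism $g$, consider the net change in the argument of the chord $g(z)-g(0)$ as $z$ traverses $[1,R]$.

Composing $g$ with an orthogonal map preserves the absolute value of this change. A move never sends a chord to a negative multiple of itself, so composing with a move alters the change by at most $2\pi$. A product of $\ell$ moves and any number of orthogonal maps therefore has change at most $2\pi\ell$ in absolute value. The same holds for a homeomorphism that is a locally uniform limit of such products. For $T$ the change is $R^2-1$, which is unbounded.

## 5 Conclusions

In dimension at least four, deeply lazy maps of rank two and polynomial depth contain every smooth transport. No spectral decay, conditional independence or log-concavity is needed. The complexity of a target can be carried entirely by functions of two variables, in an architecture that depends only on $d$.

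These are representation results. As in the classical superposition theorem, the layers can be very irregular. We do not claim that they have individual Jacobians, admit short parameterizations, or are found by greedy training. The exponent 8 is not optimized; the evident lower bound on the depth is $d/2$. Our proof does not cover general diffeomorphisms of $\mathbb R^3$, and we do not know whether rank one suffices for exact representation in high dimension.

## A Proofs

We write $t_s(y)=y+s$. The symbol $\|\cdot\|$ denotes the supremum norm for functions and the operator norm for matrices. The support of a homeomorphism is the closure of the set of points it moves. Factors may be the identity, and each factorization uses the coordinates in an order independent of the map being factored.

### A.1 Grids and cutoffs

**Grids.** Fix $m>n$ and a mesh $\eta>0$. For $q=1,\dots,m$, delete from $\mathbb R$ the gaps
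$$\eta\Big[k+\frac qm,\ k+\frac{q+1/2}{m}\Big],\qquad k\in\mathbb Z.$$
Let $\mathcal Q_q$ be the collection of open cubes in $\mathbb R^n$ that are products of the remaining intervals. The cubes of $\mathcal Q_q$ have disjoint closures. A real number lies in a gap for at most one $q$. Hence *each point of $\mathbb R^n$ is covered by $\mathcal Q_q$ for all but at most $n$ values of $q$*. These are Kolmogorov's coverings [14].

**Cutoffs.** We use the standard fragmentation of an isotopy [17]. Let $h=\mathrm{id}+v$ be a regular $i$-move. The moves $h^s=\mathrm{id}+sv$, $0\le s\le1$, form the flow of $V_s=v\circ(h^s)^{-1}$. For smooth $\chi$ with values in $[0,1]$, let $h[\chi]$ be the time-one map of $\chi V_s$. In each use below the trajectories are confined to bounded intervals, so this map exists. It is a regular $i$-move, and it is smooth if $h$ is.

Let $\psi_1,\dots,\psi_M\ge0$ be smooth, with sum at most $1$ everywhere and equal to $1$ on $\operatorname{supp}h$. Set $\chi_k=\sum_{j\le k}\psi_j$. Then
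$$h=h_1\cdots h_M,\qquad h_k=h[\chi_{k-1}]^{-1}h[\chi_k].\tag{4}$$
Each $h_k$ is supported in $\operatorname{supp}h$. Since $|V_s|\le\|v\|$, we also have $h_k(x)=x$ whenever $\psi_k$ vanishes on $\{x+se_i:|s|\le\|v\|\}$.

**Lemma 1.** *A regular family $F$ over a compact set $X$ is a product of two regular families, each equal to the identity on a neighborhood of a discrete subset of $\mathbb R$ that is unbounded in both directions. These neighborhoods do not depend on $x$. If $F$ is smooth, so are the factors.*

*Proof.* As $y\to\pm\infty$, $F^s_x(y)\to\pm\infty$ uniformly in $x\in X$ and $s\in[0,1]$. So we can choose an increasing sequence $(y_k)_{k\in\mathbb Z}$ for which the compact intervals
$$I_k=\{F^s_x(y):x\in X,\ s\in[0,1],\ |y-y_k|\le1\}$$
are disjoint and locally finite. Take $\chi(y)$ equal to $1$ on the even intervals and $0$ on the odd ones. Then $H=F[\chi]$ equals $F$ near the even $y_k$ and the identity near the odd $y_k$. The factors are $H$ and $H^{-1}F$. ∎

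### A.2 Proof of Proposition 1

Put $X=[0,1]^n$ and $m=100n$. We intersect all grid cubes with $X$ and discard empty intersections.

**Inner functions.** We follow the category argument in [11]. Consider the complete metric space of arrays $(\varphi_{qp})$ of continuous nondecreasing functions $[0,1]\to[0,1]$. Call a mesh *separating* if, for every $q$, the intervals $\xi_q(\overline Q)$, $Q\in\mathcal Q_q$, are disjoint.

For each $\delta>0$, the arrays having a separating mesh below $\delta$ form an open set. This set is also dense. Indeed, for a fine mesh we can approximate each $\varphi_{qp}$ by a function that is constant on each interval between gaps, with all these constants linearly independent over $\mathbb Q$. The conditions $\varphi_{qp}(u)<\varphi_{qp}(v)$, for rational $u<v$, are open and dense too. By Baire's theorem we can fix a strictly increasing array with arbitrarily fine separating meshes.

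In the next lemma, primes denote derivatives in $y$.

**Lemma 2.** *Let $F$ be a family over $X$ such that each $F_x$ is $C^2$ and $x\mapsto F_x-\mathrm{id}$ is continuous in the supremum norm. Suppose that for all $x$,*
$$\|F_x-\mathrm{id}\|\le a,\qquad\|F_x''\|\le b,\qquad ab\le10^{-8}.$$
*Then $F_x=G^m_{\xi_m(x)}\cdots G^1_{\xi_1(x)}$ for some families $G^q$ over $\mathbb R$.*

*Proof.* We may assume $a>0$. We use Landau's inequality $\|u'\|^2\le4\|u\|\|u''\|$. Set $a_k=16^{-k}a$ and $b_k=4^kb$.

At stage $k$ we construct $G^q_s=\mathrm{id}+g^q_s$, where $g^q_s$ is bounded, $C^2$, and continuous in $s$ in the supremum norm. Write
$$P^q_x=G^q_{\xi_q(x)}\cdots G^1_{\xi_1(x)},\qquad P_x^0=\mathrm{id},\qquad r_x=F_x-P^m_x.$$
The induction hypothesis is
$$\|r_x\|\le a_k,\qquad\|(g^q_s)'\|\le\frac{10^{-3}(1-2^{-k})}m,\qquad\|(g^q_s)''\|\le\frac{b_k}m.\tag{5}$$
It holds for $k=0$ with $g^q_s=0$.

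Assume (5). Any product of at most $m$ slopes of the maps $G^q_s$ lies in $[0.999,1.002]$. The chain rule gives $\|(P^q_x)''\|\le1.01b_k$. Therefore
$$\|r_x''\|\le2.01b_k,\qquad\|r_x'\|\le2\sqrt{ab}+0.002\le0.01.$$
Define $R^q_x=r_x\circ(P^{q-1}_x)^{-1}$. From the identity
$$(r\circ P^{-1})''\circ P=\frac{r''-r'P''/P'}{(P')^2}$$
we get $\|(R^q_x)''\|\le3b_k$. Also $\|R^q_x\|\le a_k$, and $R^q_x$ is continuous in $x$ in the supremum norm.

Choose a separating mesh so fine that $\|R^q_x-R^q_{\tilde x}\|\le a_k/100$ whenever $x,\tilde x$ lie in one cube. Pick a point $x_Q$ in each cube. For $Q\in\mathcal Q_q$ set
$$u^q_s=\tfrac1mR^q_{x_Q}\qquad\text{for }s\in\xi_q(\overline Q).$$
Interpolate affinely in $s$ between these intervals, and extend constantly beyond them. Then $\|u^q_s\|\le a_k/m$ and $\|(u^q_s)''\|\le3b_k/m$, so
$$\|(u^q_s)'\|\le\frac{2\sqrt{3a_kb_k}}m\le\frac{10^{-3}\,2^{-k-1}}m.$$
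Thus $\tilde g^q=g^q+u^q$ satisfies the last two bounds of (5) at stage $k+1$.

For the first bound, suppress subscripts and note that
$$\tilde P^q-P^q=\big(\tilde G^q\circ\tilde P^{q-1}-\tilde G^q\circ P^{q-1}\big)+u^q\circ P^{q-1}.$$
The mean value theorem yields
$$\tilde P^m_x(y)-P^m_x(y)=\sum_{q=1}^m\lambda_q\,u^q_{\xi_q(x)}\big(P^{q-1}_x(y)\big),\qquad|\lambda_q-1|\le0.002.$$
If $\mathcal Q_q$ covers $x$, the quantity multiplying $\lambda_q$ is within $a_k/(100m)$ of $r_x(y)/m$. For the remaining indices, of which there are at most $n$, it is within $2a_k/m$. Hence
$$\|\tilde r_x\|\le(0.002+0.01+2n/m)\,a_k\le a_k/16.$$

This completes the induction. The corrections are uniformly summable. Each limit $g^q$ is jointly continuous and has Lipschitz constant less than $1$ in $y$, so $\mathrm{id}+g^q$ is a family. The limiting residual is zero. ∎

Taking $b=0$ shows that the lemma covers $t_{\psi(x)}$ for every continuous $\psi$.

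**Families with compact support.** Suppose $F$ is regular and every $F_x$ is supported in one compact subset of $(0,1)$. Let
$$\Phi_x=\prod_{k\ge0}t_kF_xt_{-k},$$
whose factors have disjoint supports. Then $F_xt_1=\Phi_xt_1\Phi_x^{-1}$. The maps $\Phi_x^{\pm1}$ have uniformly bounded first and second derivatives, and are continuous in $x$ in the supremum norm.

Take a separating mesh $\eta$. The collections $\mathcal Q_1,\dots,\mathcal Q_{n+1}$ cover $X$; let $\psi_1,\dots,\psi_{n+1}$ be a subordinate partition of unity. Then
$$F_xt_1=\prod_{q=1}^{n+1}\Phi_x\,t_{\psi_q(x)}\,\Phi_x^{-1}.\tag{6}$$
Define $\Phi^q_s=\Phi_{x_Q}$ for $s\in\xi_q(\overline Q)$, $Q\in\mathcal Q_q$, interpolate as before, and put
$$W_x=\prod_{q=1}^{n+1}\Phi^q_{\xi_q(x)}\,t_{\psi_q(x)}\,\big(\Phi^q_{\xi_q(x)}\big)^{-1}.$$
If $\psi_q(x)=0$, the $q$th factor is the identity both here and in (6). Otherwise we have replaced $\Phi_x$ by $\Phi_{x_Q}$, where $x\in Q$.

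Consequently $E_x=F_xt_1W_x^{-1}$ tends to the identity, uniformly in $x$ and $y$, as $\eta\to0$. Meanwhile $\|E_x''\|$ is bounded independently of $x$ and $\eta$. For a fine enough mesh, Lemma 2 applies to $E$. Applying it also to each $t_{\psi_q}$, we see that $F=EWt_{-1}$ has the form (2), with $m+(n+1)(m+2)+1$ factors.

**General families.** By Lemma 1, at the cost of doubling the length, we may assume that $F_x$ is the identity near a fixed discrete set that is unbounded in both directions. Identify each complementary interval with $\mathbb R$ by an increasing diffeomorphism that carries the supports into $(0,1)$, and apply the preceding case.

The indices $q_i$ are the same for all intervals. We can therefore join the $i$th factors from all intervals into one family that fixes their endpoints. Monotonicity gives joint continuity at the endpoints. ∎

### A.3 Proof of Theorem 2

Put $n=d-1$ and identify moves in the last coordinate with families over $\mathbb R^n$. For $B\subset\mathbb R^n$, let $N(B)$ be the least $N$ such that every regular family over $\mathbb R^n$ agrees over $B$ with a family that is a product of $N$ elementary layers. We must show that $N(\mathbb R^n)=O(n^3)$.

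**A row of cubes.** Let $A=\bigcup_{j\in\mathbb Z}(X+2je_1)$. Extend $\varphi_{q1}$ to an increasing homeomorphism of $\mathbb R$ with $\varphi_{q1}(u+2)=\varphi_{q1}(u)+n+1$, and extend the other $\varphi_{qp}$ continuously. The cubes of $A$ have disjoint images under $\xi_q$. We may thus apply Proposition 1 on each cube and join the outer families by affine interpolation.

The map $c_q(x)=(\xi_q(x),x_2,\dots,x_n)$ is a product of $n$ elementary layers: first apply $\varphi_{q1}$ to $x_1$, then add each $\varphi_{qp}(x_p)$. A factor $G_{\xi_q(x)}$ is obtained by applying $c_q$, then $y\mapsto G(x_1,y)$, then $c_q^{-1}$. Hence $N(A)=O(n^3)$.

**Two rules.** If $c$ is a product of $k$ elementary layers acting on $x$, conjugation gives
$$c(B)\subset B'\quad\Longrightarrow\quad N(B)\le N(B')+2k.\tag{7}$$
Here we use that regularity requires only continuity in $x$.

Next, let $\psi:\mathbb R\to[0,1]$ be continuous, and set $B_0=B\cap\{\psi(x_1)\ne0\}$ and $B_1=B\cap\{\psi(x_1)\ne1\}$. We claim that
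$$N(B)\le4N(B_0)+4N(B_1)+4.\tag{8}$$

Given a regular $F$, put $K_x(y)=\log\big(e^y+e^{F_x^{-1}(y)}\big)$. Then $F=(FK)K^{-1}$, and both $FK$ and $K$ are regular families $H$ with $H_x(y)>y$.

Every such $H$ is conjugate to $t_1$ by a regular family. To see this, choose a smooth nondecreasing $\beta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[2,\infty)$, with $\beta'>0$ on $[0,1]$. Writing $H_x^k$ for iterates, set
$$\Lambda_x(y)=\sum_{k\in\mathbb Z}\Big[\beta\Big(\frac{H_x^k(y)}{H_x(0)}\Big)-\mathbf 1_{k\ge0}\Big].$$
Each orbit increases from $-\infty$ to $+\infty$ and meets $[0,H_x(0)]$. So the sum is locally finite in $(x,y)$, and $\partial_y\Lambda>0$. Shifting the index gives $\Lambda_xH_x=t_1\Lambda_x$. In particular $\Lambda_x$ is onto, and $\Lambda$ is regular.

Now write
$$H=\big(\Lambda^{-1}t_{\psi(x_1)}\Lambda\big)\big(\Lambda^{-1}t_{1-\psi(x_1)}\Lambda\big).$$
Over $B$, the first bracket depends only on $\Lambda$ over $B_0$, and the second only on $\Lambda$ over $B_1$. So $H$ costs at most $2N(B_0)+2N(B_1)+2$ layers. This proves (8).

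**The whole space.** Apply (8) to the tube $B=\mathbb R\times[0,1]^{n-1}$, with a periodic $\psi$ that equals $0$ on one interval and $1$ on another. Each of $B_0,B_1$ is carried into $A$ by an increasing homeomorphism of $x_1$. By (7), the tube has $N=O(n^3)$.

The half-space $\{x_1\ge0\}$ is carried into the tube by $2(n-1)$ elementary layers. First add each $|x_p|$, $p\ge2$, to $x_1$. Then apply
$$x_p\mapsto\frac12+\frac{x_p}{2(1+|x_1|)},\qquad p\ge2.$$
Subtracting instead of adding does the same for $\{x_1\le1\}$. A final application of (8), with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$, gives $N(\mathbb R^n)=O(n^3)$. ∎

### A.4 Proof of Theorem 3

All moves in this section are smooth. We write $\operatorname{len}(f)$ for the least number of moves with product $f$, and $x=(\bar x,x_d)$.

**Lemma 3.** *Let $E:\mathbb R^d\to\mathbb R^d$ be smooth and change only the coordinates in a set $S$. Suppose its Jacobian in those coordinates is everywhere within $1/2$ of the identity. Then $E$ is a product of $|S|$ moves supported in $\operatorname{supp}E$.*

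*Proof.* Let $E_j$ use the components of $E$ for the first $j$ indices in $S$, and the identity for all others. With the coordinates outside $S$ fixed, $E_j$ is the identity plus a contraction. So $E_j$ is an orientation-preserving diffeomorphism. Each $E_jE_{j-1}^{-1}$ changes one coordinate and is therefore a move. ∎

We first treat short motions along arbitrary curves. The sawtooth construction is in the spirit of convex integration [9].

**Lemma 4.** *Let $\Phi$ be a diffeomorphism of $\mathbb R^d$, and let $K$ be a compact subset of an open set $O$. There is $\delta>0$ such that, for every $i$-move $h$ supported in $K$ with $\|h-\mathrm{id}\|<\delta$, the map $\Phi h\Phi^{-1}$ is a product of $2d(2d-1)$ moves supported in $\Phi(O)$.*

*Proof.* The vector field $Y=\Phi_*e_i$ never vanishes. Cover $\Phi(K)$ by open sets $O_1,\dots,O_d$, where $O_k$ has compact closure in $\Phi(O)\cap\{Y_k\ne0\}$. Choose a field $Z_k$, compactly supported in $\Phi(O)$ and with zero $k$th component, such that $e_k+Z_k=Y/Y_k$ on $O_k$. Let $\Theta^k_s$ be the flow of $e_k+Z_k$.

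For $\eta>0$ and $q\in\{0,1\}$, let $S_{kq}$ be the union of the disjoint slabs
$$\{|x_k-c|<2\eta/3\},\qquad c\in\eta(2\mathbb Z+q).$$
The sets $S_{k0}$ and $S_{k1}$ cover $\mathbb R^d$. Choose a smooth $s_q:\mathbb R\to[-\eta,\eta]$ with $s_q(x_k)=x_k-c$ on each of these slabs, and define
$$E_{kq}(x)=\Theta^k_{s_q(x_k)}\big(x-s_q(x_k)e_k\big).$$
This map preserves $x_k$. Its Jacobian in the other coordinates does not involve $s_q'$, so it tends uniformly to the identity as $\eta\to0$. Its support lies within distance $\eta$ of $\operatorname{supp}Z_k$. Fix $\eta$ so small that, by Lemma 3, each $E_{kq}$ is a product of $d-1$ moves supported in $\Phi(O)$. Within each slab, $E_{kq}$ carries the segments parallel to $e_k$ onto the orbit segments of $\Theta^k$.

Fix a partition of unity on $K$ subordinate to the $2d$ sets $\Phi^{-1}(O_k\cap S_{kq})$. For small $\delta$, (4) writes $h$ as a product of $i$-moves $h_{kq}$ compactly supported in these sets.

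By monotonicity, the segment joining a moved point to its image under $h_{kq}$ lies in $\operatorname{supp}h_{kq}$. Its image under $\Phi$ therefore lies in one slab and on one orbit of $\Theta^k$. Hence
$$E_{kq}^{-1}\,\Phi h_{kq}\Phi^{-1}\,E_{kq}$$
changes only $x_k$. It is a compactly supported diffeomorphism, so it is a move. Each of the $2d$ pieces thus costs $2(d-1)+1$ moves. ∎

The next lemma is the only place where $d\ge4$ is needed. Its first step combines general position with Klee's shearing trick [12]. Its second step is an elementary case of Vaserstein's bounded factorization of matrix functions [22].

**Lemma 5.** *Let $d\ge4$, let $\Phi$ be an orientation-preserving diffeomorphism of $\mathbb R^d$, and let $\Sigma$ be a locally finite union of disjoint compact line segments. There is $w$ with $\operatorname{len}(w)=O(d^2)$ that equals $\Phi$ on a neighborhood of $\Sigma$.*

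*Proof. Step 1: straightening curves.* Let $J\subset\mathbb R$ be a locally finite union of disjoint compact intervals, and let $\gamma:J\to\mathbb R^d$ be a proper smooth embedding. We show that $O(d)$ moves carry $\gamma(s)$ to $se_d$ for all $s\in J$.

After a translation, the curve misses the $x_d$-axis. Its image is closed, so a dilation $\bar x\mapsto e^{a(x_d)}\bar x$, with a suitable smooth $a$, ensures $|\bar\gamma|\ge|\gamma_d|$. Then $\alpha=\bar\gamma-\gamma_dv$ is proper for every $v\in\mathbb R^{d-1}$ with $|v|<1/2$.

The $v$ for which $(v,1)$ is parallel to a chord or tangent of $\gamma$ form a smooth image of sets of dimension at most two. Since $d-1\ge3$, this is a null set. Choose $v$ outside it. Then $\alpha$ is a proper embedding in $\mathbb R^{d-1}$, so there is a smooth $u$ with $u(\alpha(s))=s-\gamma_d(s)$ on $J$. Extend $\alpha$ smoothly to $\mathbb R$. The successive shears
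$$\bar x\mapsto\bar x-x_dv,\qquad x_d\mapsto x_d+u(\bar x),\qquad\bar x\mapsto\bar x-\alpha(x_d)$$
have the required effect.

Prolong the segments of $\Sigma$ slightly, keeping them disjoint and locally finite, and parameterize them by such a $\gamma$. Let $w_1$ straighten $\gamma$ and $w_2$ straighten $\Phi\gamma$. Then $\Gamma=w_2\Phi w_1^{-1}$ fixes $Je_d$ pointwise, and
$$\nabla\Gamma(se_d)=\begin{pmatrix}A(s)&0\\ b(s)^\top&1\end{pmatrix},\qquad\det A(s)>0.$$
Following both $w_1$ and $w_2$ by a dilation $\bar x\mapsto\lambda(x_d)\bar x$ preserves $A$ and replaces $b$ by $b/\lambda$. We may therefore assume $|b|\le1/32$.

*Step 2: matching the derivative.* On each interval of $J$, perform Givens elimination on $A(s)$. At each step, the pivot and the entry to be cleared trace a smooth planar curve. An arbitrarily small constant perturbation makes this curve avoid the origin, without affecting entries already cleared. The rotation angle can then be chosen smoothly.

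We obtain $\tilde A$ with $\|\tilde A^{-1}A-I\|\le1/32$ that is a product of $\binom{d-1}2$ coordinate-plane rotations and an upper triangular matrix with positive diagonal. Extend the angles and the triangular factor smoothly to all $s\in\mathbb R$, keeping the diagonal positive, and set
$$M(x)=(\tilde A(x_d)\bar x,x_d).$$

The triangular factor costs $d-1$ moves. The rotation angles may be arbitrarily large, so we use a third coordinate of $\bar x$. In these three coordinates, rotation by $\theta$ in the first two is the product of the half-turns about $(\cos\frac\theta2,\sin\frac\theta2,0)$ and $(1,0,0)$. Each half-turn is the eighth power of a rotation by $\pi/8$, whose distance from the identity is $2\sin(\pi/16)<1/2$. By Lemma 3, each variable rotation costs at most $48$ moves. Hence $\operatorname{len}(M)=O(d^2)$.

*Step 3: the remainder.* The function $r=M^{-1}\Gamma-\mathrm{id}$ vanishes on $Je_d$, and $\|\nabla r\|\le1/16$ there. For each interval $J_j$ of $J$, choose $\epsilon_j$ so small that $\|\nabla r\|\le1/8$ on the cylinder $\{|\bar x|\le\epsilon_j,\ x_d\in J_j\}$. On this cylinder $|r|\le\epsilon_j/8$.

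Decreasing the $\epsilon_j$ if needed, take a cutoff $\chi$ supported in these cylinders, equal to $1$ near $w_1(\Sigma)$, and with $|\nabla\chi|\le3/\epsilon_j$ on the $j$th cylinder. Then $\|\nabla(\chi r)\|\le1/2$, so $E=\mathrm{id}+\chi r$ has length at most $d$ by Lemma 3. Take $w=w_2^{-1}MEw_1$. ∎

**Lemma 6.** *Let $d\ge4$, and let $h$ apply an increasing diffeomorphism of $\mathbb R$ to one coordinate. Then $\operatorname{len}(\Phi h\Phi^{-1})=O(d^4)$ for every orientation-preserving diffeomorphism $\Phi$ of $\mathbb R^d$.*

*Proof.* We may assume that $h$ acts on $x_d$.

*Step 1: cutting into boxes.* Apply Lemma 1. Then apply (4) with a partition of unity in $\bar x$ subordinate to the even and odd shells $\{j\le|\bar x|\le j+3/2\}$, $j\ge0$. This writes $h$ as four moves. Each is supported in a locally finite disjoint union of compact sets $A\times I$, with $A$ a shell and $I$ an interval.

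Fix one of these four moves. Enlarge each $A\times I$ to a compact neighborhood $K=A^+\times I^+$ inside an open set $O$, with the sets $O$ disjoint and locally finite. For each pair $(K,O)$, let $\delta$ be given by Lemma 4 for all coordinate directions. Cover $A$ by the grids of §A.1, with $n=d-1$ and $m=d$. Choose the mesh so that cubes meeting $A$ lie in $A^+$ and have diameter less than $\delta$. Apply (4) again with a subordinate partition of unity in $\bar x$.

We have now written $h$ as $4d$ moves. Each of them, say $g$, is supported in a locally finite disjoint union of boxes $Q\times I$, with compact support in each box. It suffices to show that $\operatorname{len}(\Phi g\Phi^{-1})=O(d^3)$.

*Step 2: shrinking the boxes.* Let $c_Q$ be the center of $Q$. Lemma 5 gives $w$, of length $O(d^2)$, that equals $\Phi$ on a neighborhood $V$ of all the segments $\{c_Q\}\times I$.

Choose a cutoff $\chi_Q$, compactly supported in $Q$, that equals $1$ on a concentric cube containing the projection of $\operatorname{supp}g\cap(Q\times I)$. Choose a cutoff $\zeta$ supported in $I^+$ and equal to $1$ on $I$. For $p<d$, let $S_p$ act on $Q\times I^+$ as the time-$T_Q$ flow of
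$$-\zeta(x_d)\,\chi_Q(\bar x)\,\big(x_p-(c_Q)_p\big)\,e_p,$$
and as the identity outside these boxes. Put $S=S_1\cdots S_{d-1}$. For large enough times $T_Q$ we have $S(\operatorname{supp}g)\subset V$.

On each $Q\times I$, the map $S$ acts on $\bar x$ independently of $x_d$. So $\hat g=SgS^{-1}$ is again a move, and it is supported in $V$. Therefore $\Phi\hat g\Phi^{-1}=w\hat gw^{-1}$, and
$$\Phi g\Phi^{-1}=(\Phi S\Phi^{-1})^{-1}\;w\hat gw^{-1}\;(\Phi S\Phi^{-1}).\tag{9}$$

Within each $K$, the move $S_p$ has displacement less than the corresponding $\delta$. Lemma 4 factors its conjugate there. The factorizations for different $K$ have disjoint, locally finite supports and use the same sequence of coordinates, so they can be performed simultaneously. Thus $\operatorname{len}(\Phi S_p\Phi^{-1})\le4d^2$, and (9) has length $O(d^3)$. ∎

**Conclusion of the proof.** Let $f$ be an orientation-preserving diffeomorphism. By Lemma 5, at a cost of $O(d^2)$ moves, we may assume that $f$ is the identity on a cube $B_0=[-\epsilon,\epsilon]^d$.

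Put $B_k=[-\epsilon-k,\epsilon+k]^d$. Choose an odd increasing diffeomorphism $\sigma$ of $\mathbb R$ that grows so fast that $D(x)=(\sigma(x_1),\dots,\sigma(x_d))$ satisfies
$$D(B_k)\supset B_{k+1}\cup f^{-1}(B_{k+1})\qquad\text{for all }k\ge0.$$
Both $D^k(B_0)$ and $(fD)^k(B_0)$ then increase with $k$ and contain $B_k$.

As in the classical conjugation of contractions [20], define
$$\Phi=(fD)^kD^{-k}\qquad\text{on }D^k(B_0).$$
These definitions agree because $f$ is the identity on $B_0$. The map $\Phi$ carries $D^k(B_0)$ diffeomorphically onto $(fD)^k(B_0)$, so it is an orientation-preserving diffeomorphism of $\mathbb R^d$. By construction $\Phi D=fD\Phi$, that is,
$$f=(\Phi D\Phi^{-1})D^{-1}.$$
Since $D$ is a product of $d$ one-variable maps, Lemma 6 gives $\operatorname{len}(f)=O(d^5)$. ∎

### A.5 Proof of Proposition 5

Composition is continuous under locally uniform convergence. By Theorem 4, it suffices to approximate one elementary layer $(s,y)\mapsto(s,G_s(y))$, on a compact rectangle, by a bounded number of smooth rank-one maps.

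Mollify $G$, add a small positive multiple of $y$, and cut off as in §A.1. We may then assume that $G$ is smooth and regular, that each $G_s$ is supported in $(-R,R)$, and that $|y|<R$ on the rectangle. For any partition of unity $\psi_1+\psi_2=1$, we have on the rectangle
$$G_s=G_st_{2R}G_s^{-1}t_{-2R}=\Big(\prod_{q=1}^2G_s\,t_{2R\psi_q(s)}\,G_s^{-1}\Big)t_{-2R}.$$

Take smooth $\psi_q$ subordinate to the grids with $n=1$ and $m=2$. Choose a point $s_j$ in each of the finitely many relevant intervals $Q_j\in\mathcal Q_q$. For large $L$, let
$$\sigma_q=\prod_jt_{jL}G_{s_j}t_{-jL},$$
and let $a_q$ be smooth with $a_q=jL$ on $Q_j$. For $s\in Q_j$, the map $t_{-a_q(s)}\sigma_qt_{a_q(s)}$ equals $G_{s_j}$ on $[R-L,L-R]$. Substitute it for $G_s$ in the $q$th factor. As the mesh tends to zero, the product converges to $G$ uniformly on the rectangle.

This product consists of a bounded number of one-variable diffeomorphisms and smooth shears $y\mapsto y+a(s)$, where $a$ may be taken compactly supported. For large $\lambda$, the map $\tau(s)=s+a(s)/\lambda$ is a diffeomorphism, and the shear is the result of applying
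$$y\mapsto y-\lambda s,\qquad s\mapsto\tau(s),\qquad y\mapsto y+\lambda s,\qquad s\mapsto\tau^{-1}(s)$$
in order. By the singular value decomposition, each linear step consists of two coordinate scalings and orthogonal maps. All factors are therefore smooth lazy maps of rank one. ∎

### A.6 Proof of Proposition 6

Fix a depth $\ell$. We may take every layer to have rank $d-1$. The Taylor polynomial of degree $k$ at $0$ of
$$\log(\mathfrak T_\ell)_\sharp\rho=\log\rho\circ\mathfrak T_\ell^{-1}+\log|\det\nabla\mathfrak T_\ell^{-1}|$$
is a smooth function of the $\ell$ orthogonal matrices and of the derivatives of orders $0,\dots,k+1$ of each $\tau^{-1}$ at one point. These parameters range over a manifold of dimension at most
$$\ell\Big(d^2+d\binom{k+d}{d-1}\Big).$$
For large $k$ this is smaller than $\binom{k+d}d$, the number of Taylor coefficients. The attainable polynomials then form a Lebesgue null set.

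It follows that a formal power series with independent standard Gaussian coefficients is almost surely unattainable at every finite depth. Fix such a series. By Borel's theorem, it is the Taylor series at $0$ of $\log\rho+u$ for some smooth compactly supported $u$. Cutting $u$ off close to $0$ makes $\int e^u\rho$ arbitrarily close to $1$. Adding a small signed bump away from $0$ then gives a smooth positive probability density. It equals $\rho$ outside a ball and has the chosen logarithmic Taylor series. ∎
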